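\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{indentfirst}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmax}{\triangle_{\max}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{How Much Memory Should Fractional-Order Agents Keep?\\
A Half-Order Law for Linear Time-Invariant Average Consensus under Independent Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wen and Liu obtained sampled-data average consensus of fractional-order agents by cancelling their memory. We ask how much of this memory should be kept when links fail. The digraph is strongly connected and balanced, each directed link works independently with probability $p\in(0,1)$ at each sample, and each agent applies a linear controller to the sum of the relative states that it receives. Complete cancellation gives a random consensus value. Under an explicit gain bound, keeping a memory of any order $\nu\in(0,1)$ gives the exact average almost surely. A non-rational loop is necessary for time-invariant controllers to reach the average in mean square. Among controllers that are time-invariant or common to all $N$ agents, the least mean square error accumulated up to step $T$, averaged over the time at which the disagreement arises, is asymptotic to
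$\frac{2(1-p)}{\pi^2pN}\big(\sum_{i\ge2}\lambda_i^{-1}\big)\log^2T$,
where $\lambda_i$ are the nonzero Laplacian eigenvalues. Memory of order $1/2$ approaches this constant as the gain tends to zero. Without either restriction, the optimum lies between constant multiples of $\log T$ and $\log T\log\log T$.
\end{abstract}

\section{Introduction}
In average consensus, networked agents use local information to agree on the mean of their initial states. The task underlies many methods for formation keeping and sensor fusion \cite{olfati}. On a balanced digraph the usual protocol succeeds because it conserves the sum of the states. This conservation is lost when a link fails in one direction.

For integer-order agents the consequences are well understood. The usual protocol converges to a random value, whose distance from the average is estimated in \cite{fagnani,frasca}. Decreasing gains also lead to a random limit \cite{kar}. The exact average is recovered in \cite{hadjicostis,bof} by transmitting auxiliary variables such as running sums. That remedy is not available to agents that only sense relative states.

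Coordination of fractional-order agents goes back to \cite{cao}, and a memoryless sampled-data protocol is considered in \cite{yu}. Li, Wen and Liu \cite{lwl} pointed out that the sampled state depends on all earlier inputs. Their controller cancels this dependence, so that the samples obey the usual integer-order protocol. Other work treats the $\mathcal H_2$ performance of fractional networks under additive noise \cite{siami} and the choice of a memory depth for robustness \cite{wang}. A vanishing attraction to the initial state is shown in \cite{ballotta} to slow down consensus on a fixed graph without changing its value.

Since the controller of \cite{lwl} reproduces the integer-order protocol, it also reproduces its sensitivity to link failures. An integrator retains each faulty input forever, whereas a fractional integrator gradually forgets it. This suggests a question which, to our knowledge, has not been asked: \emph{how much of the memory should be cancelled?}

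We answer it for independent link failures on a strongly connected balanced digraph, and for linear controllers driven by the same scalar measurement as in \cite{lwl}. We design a family of controllers that turns agents of order $\alpha$ into agents of any order $\nu\in(0,1]$ at the sampling instants. The results are as follows.
\begin{itemize}
\item For $\nu<1$ and a gain below an explicit bound, the exact average is reached almost surely. The mean square error at step $k$ has order $k^{-2\min(\nu,1-\nu)}$, with an extra factor $\log k$ at $\nu=1/2$ (Theorem 1).
\item No time-invariant controller with a rational loop transfer function reaches the average in mean square. If the accumulated error of a time-invariant controller is subpolynomial, every agent's loop has order $1/2$ (Theorem 2).
\item Among all controllers that are time-invariant or common to the agents, the optimal accumulated error is asymptotic to an explicit multiple of $\log^2T$. The choice $\nu=1/2$ approaches this constant for small gain. The restriction on the controllers cannot be dropped (Theorem 3).
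\end{itemize}

The lower bound uses an idea from differential privacy. Li and Miklau \cite{limiklau} and Henzinger, Upadhyay and Upadhyay \cite{huu} bound the cost of a matrix factorization by a nuclear norm, and \cite{huu} finds the asymptotically optimal squared cost $\pi^{-2}\log^2T$ for the summation matrix. The new step here is to show that an accurate consensus controller must approximately factorize this matrix across every link, even when the agents use different time-invariant filters.

Section \ref{sec:pre} collects the tools and states the problem. Section \ref{sec:main} contains the design and the proofs. Section \ref{sec:ex} evaluates the results on the network of \cite{lwl}, and Section \ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Preliminaries}
\emph{Notations:} The vectors $\e_i$ form the standard basis of $\mathbb R^N$, $\one=\sum_i\e_i$, $J=\one\one^\tp/N$ and $\Pi=I-J$. We put $\osc x=\max_ix_i-\min_ix_i$. The Euclidean or spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_\Fr$, and the sum of singular values is $\|\cdot\|_*$. For a random scalar, $\|X\|_r=(\E|X|^r)^{1/r}$. A sequence $(a_k)$ has generating series $\hat a(z)=\sum_ka_kz^k$. We write $a_k\asymp b_k$ if the ratio eventually stays between two positive constants. Logarithms are natural, and the constant $C$ may change from line to line.

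\emph{Definition 1 \cite{podlubny}:} For $0<\alpha<1$, the solution of the Caputo equation ${}^C_{t_0}\mathcal D_t^\alpha x=u$ is
\begin{equation}\label{eq:int}
x(t)=x(t_0)+\frac1{\Gamma(\alpha)}\int_{t_0}^t(t-s)^{\alpha-1}u(s)\,ds .
\end{equation}

For $0<\mu\le1$, define
\[
b^\mu_l=(l+1)^\mu-l^\mu\quad(l\ge0),\qquad f_\mu(0)=1,\qquad f_\mu(l)=b^\mu_l-b^\mu_{l-1}\quad(l\ge1).
\]

\emph{Lemma 1:} Let $b=b^\mu$.

1) We have $1/\hat b(z)=1-\sum_{l\ge1}q_lz^l$, where $q_l\ge0$, $\sum_lq_l=1$ and $q_1=2^\mu-1$.

2) The function $\hat b$ extends analytically to $\mathbb C\setminus[1,\infty)$, and $\hat b(z)\sim\Gamma(1+\mu)(1-z)^{-\mu}$ as $z\to1$ with $|\arg(1-z)|\le3\pi/4$.

\emph{Proof:} Since $b_l=\mu\int_0^1(l+s)^{\mu-1}ds$, the Cauchy--Schwarz inequality gives $b_l^2\le b_{l-1}b_{l+1}$. Kaluza's theorem \cite{kaluza} states that $q_l\ge0$ for every positive log-convex sequence with $b_0=1$. Also $q_1=b_1$, and $\sum_lq_l=1$ because $\sum_lb_l=\infty$. For 2), write $\hat b(z)=(1-z)z^{-1}\sum_{l\ge1}l^\mu z^l$. The last series is a polylogarithm. It extends to the slit plane and is asymptotic to $\Gamma(1+\mu)(1-z)^{-1-\mu}$ at $1$ \cite[Theorem VI.7]{fs}. \hfill$\square$

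\emph{Lemma 2 \cite[Theorems VI.1 and VI.3]{fs}:} Let $\hat a$ be analytic in
$\{z\ne1:|z|<1+\delta,\ |\arg(1-z)|<3\pi/4\}$ for some $\delta>0$. Suppose that $\hat a(z)=(c+o(1))(1-z)^{-\mu}$ as $z\to1$ in this domain, where $\mu$ is real and not an integer. Then $a_k=(c/\Gamma(\mu)+o(1))k^{\mu-1}$.

Let $H$ be the $T\times T$ summation matrix, $(Hy)_k=y_0+\dots+y_k$. Its singular value decomposition is classical; see, for instance, \cite{huu}.

\emph{Lemma 3:} For $1\le n\le T$ there are $T\times n$ matrices $U_n,V_n$ with orthonormal columns such that
\[
\tr(U_n^\tp HV_n)\ge\frac T\pi\log n,\qquad \|H^{-1}V_n\|\le4\sqrt{n/T}.
\]

\emph{Proof:} The matrix $(H^\tp H)^{-1}$ maps $y_k$ to $2y_k-y_{k-1}-y_{k+1}$, with $y_{-1}=y_0$ and $y_T=0$. Its orthonormal eigenvectors have entries $2(2T+1)^{-1/2}\cos((k+\frac12)\omega_l)$, where $\omega_l=(2l-1)\pi/(2T+1)$ and $1\le l\le T$. They are right singular vectors of $H$, with singular values $1/(2\sin(\omega_l/2))\ge1/\omega_l\ge T/(\pi l)$. Let $V_n$ contain the first $n$ of them and $U_n$ the matching left singular vectors. The first inequality follows. A unit vector $y$ in the range of $V_n$ satisfies
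\[
\|H^{-1}y\|^2\le\|(H^\tp)^{-1}y\|^2+y_0^2\le(\pi n/T)^2+2n/T\le16n/T,
\]
which is the second. \hfill$\square$

\subsection{Problem Formulation}
As in \cite{lwl}, there are $N\ge2$ scalar agents ${}^C_{t_0}\mathcal D_t^\alpha x_i=u_i$ with $0<\alpha<1$. The input is held at the value $u_k\in\mathbb R^N$ on $[t_k,t_{k+1})$, where $t_k=t_0+kh$. Write $x_k=x(t_k)$, with entries $x_{i,k}$, and $\bar x=\one^\tp x_0/N$. By (\ref{eq:int}),
\begin{equation}\label{eq:plant}
x_k=x_0+\eta\sum_{j<k}b^\alpha_{k-1-j}u_j,\qquad \eta=\frac{h^\alpha}{\Gamma(1+\alpha)} .
\end{equation}

The network is a digraph with unit weights, link set $\mathcal E$ and largest in-degree $\dmax$. If the link $m$ lets agent $i$ observe agent $j\neq i$, put $i(m)=i$ and $d_m=\e_i-\e_j$. The Laplacian is $L=\sum_m\e_{i(m)}d_m^\tp$.

\emph{Assumption 1:} The digraph is strongly connected, and each vertex has equal in-degree and out-degree.

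\emph{Assumption 2:} Link $m$ works at $t_k$ if $\theta_{m,k}=1$, where the $\theta_{m,k}$ are independent Bernoulli variables with mean $p\in(0,1)$. Agent $i$ receives only the $i$-th entry of
\[
y_k=L_kx_k,\qquad L_k=\sum_m\theta_{m,k}\e_{i(m)}d_m^\tp .
\]

Both assumptions hold throughout. The matrix $L^\#=(L+J)^{-1}-J$ satisfies $LL^\#=L^\#L=\Pi$ and $JL^\#=L^\#J=0$. The quadratic form
\[
D(x)=\sum_m(d_m^\tp x)^2=x^\tp(L+L^\tp)x
\]
is comparable to $\|\Pi x\|^2$. If $\lambda_2,\dots,\lambda_N$ are the nonzero eigenvalues of $L$, then
\begin{equation}\label{eq:trace}
\sum_iD(L^\#\e_i)=\sum_m\|d_m^\tp L^\#\|^2=2\tr L^\#=2\sum_{i=2}^N\frac1{\lambda_i}.
\end{equation}

\emph{Definition 2:} A \emph{linear local controller} has the form $u_{i,k}=-\sum_{j\le k}\kappa_i(k,j)y_{i,j}$ with deterministic real coefficients. These may depend on the graph, on $p$ and on the horizon. The controller is \emph{time-invariant} if $\kappa_i(k,j)$ depends only on $i$ and $k-j$. It is \emph{common} if $\kappa_i$ does not depend on $i$.

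A disagreement need not arise at a time known to the controller. We therefore allow an offset $w_s\in\mathbb R^N$ to be added to the states from each instant $t_s$ onwards. The closed loop is then
\begin{equation}\label{eq:loop}
x_{i,k}=\sum_{s\le k}w_{i,s}-\sum_{j<k}g_i(k,j)y_{i,j},\qquad
g_i(k,j)=\eta\sum_{l=j}^{k-1}b^\alpha_{k-1-l}\kappa_i(l,j).
\end{equation}
The initial value problem is the case where $w_0=x_0$ is the only offset. Since $b_0^\alpha=1$, every strictly causal kernel $g_i$ comes from a controller. In the time-invariant case $g_i(k,j)=g_{i,k-j}$, and $\hat g_i$ is called the \emph{loop transfer function} of agent $i$.

For $k\ge s$, consider the run whose only offset is $w_s=\e_i$. Let $\MSE(k,s)$ be the sum over $i$ of $\E\|x_k-J\e_i\|^2$. The \emph{accumulated error} is
\begin{equation}\label{eq:cost}
\mathcal C_T=\frac1T\sum_{s=0}^{T-1}\sum_{k=s}^{T-1}\MSE(k,s).
\end{equation}
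For a time-invariant controller, $\MSE(k,s)=\MSE_{k-s}$ and
\begin{equation}\label{eq:costti}
\mathcal C_T=\sum_{k<T}(1-k/T)\,\MSE_k ,
\end{equation}
so that $\mathcal C_T$ concerns the initial value problem alone. The objectives are to keep all signals bounded, to obtain $x(t)\to\bar x\one$, and to minimize the growth of $\mathcal C_T$.

\emph{Remark 1:} Suppose that the $w_{i,s}$ are centred, uncorrelated, of unit variance and independent of the links. By linearity, $\mathcal C_T$ is then the time-averaged mean square error in tracking the average of $N$ random walks. It is thus also a natural cost for dynamic average consensus \cite{kia}.

\section{Distributed Controller Design and Analysis}\label{sec:main}
\subsection{Distributed Controller Design}
Choose an order $\nu\in(0,1]$ and a gain $\gamma>0$, and let agent $i$ apply
\begin{equation}\label{eq:ctrl}
u_{i,k}=-\gamma\sum_{l=0}^kf_\nu(l)y_{i,k-l}-\sum_{l=1}^kf_\alpha(l)u_{i,k-l}.
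\end{equation}
This controller is time-invariant and common. In convolution form it reads $f_\alpha*u=-\gamma f_\nu*y$, and summation gives $b^\alpha*u=-\gamma b^\nu*y$. Hence (\ref{eq:plant}) becomes
\begin{equation}\label{eq:cl}
x_k=x_0-\eps\sum_{j<k}b^\nu_{k-1-j}L_jx_j,\qquad \eps=\gamma\eta .
\end{equation}

\emph{Remark 2:} The second sum in (\ref{eq:ctrl}) is the compensation term of \cite{lwl}, and the first puts back a memory of order $\nu$. The choice $\nu=1$ is exactly the controller of \cite{lwl}. The choice $\nu=\alpha$ is the memoryless protocol $u_k=-\gamma y_k$.

\emph{Remark 3:} The role of $1/2$ can be anticipated. A failure at step $j$ perturbs the average in proportion to the disagreement, which will be shown to have size $j^{-\nu}$. By step $k$ this perturbation has been multiplied by about $(k-j)^{\nu-1}$. A large $\nu$ forgets early failures too slowly, while a small $\nu$ leaves too much disagreement for late failures to act on.

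\subsection{Stability and Convergence Analysis}
We first describe the error of an arbitrary linear local controller. Stack the signals for $0\le k<T$ in $\mathbb R^N\otimes\mathbb R^T$. Matrices and vectors indexed by agents are tensored with $I_T$, and $H$ is tensored with $I_N$ when needed. Let $G$ be block diagonal, with the strictly lower triangular blocks $[g_i(k,j)]$. Then $GL$ is nilpotent, and we can define
\[
S=(I+pGL)^{-1},\qquad M=SG,\qquad F=(S-J)H .
\]
These matrices satisfy
\begin{equation}\label{eq:res}
pML=pGLS=I-S .
\end{equation}
For a time-invariant controller they are convolutions, with generating series
\[
\hat S=(I+p\hat GL)^{-1},\qquad\hat M=\hat S\hat G,\qquad\hat F=(\hat S-J)/(1-z),\qquad \hat G=\diag(\hat g_i).
\]
We then write $M_k$ and $F_k$ for the coefficients.

\emph{Lemma 4:} For deterministic offsets $w$,
\begin{equation}\label{eq:err}
x-JHw=Fw-M\xi,\qquad \xi_k=\sum_m\xi_{m,k}\e_{i(m)},\qquad \xi_{m,k}=(\theta_{m,k}-p)\,d_m^\tp x_k .
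\end{equation}
The variables $\xi_{m,k}$ are centred and pairwise uncorrelated, and
\[
\E\xi_{m,k}^2=p(1-p)\E(d_m^\tp x_k)^2\ge p(1-p)\big(d_m^\tp(Fw)_k\big)^2 .
\]

\emph{Proof:} Equation (\ref{eq:loop}) reads $x=Hw-G(pLx+\xi)$, which gives (\ref{eq:err}). The state $x_k$ depends only on the links before step $k$. This gives the means, correlations and variances. The inequality follows from $\E\,d_m^\tp x_k=d_m^\tp(Fw)_k$. \hfill$\square$

\emph{Theorem 1:} Under Assumptions 1 and 2, apply the controller (\ref{eq:ctrl}) with
\begin{equation}\label{eq:gain}
0<\eps\dmax<2^\nu-1
\end{equation}
to an initial state with $\Pi x_0\ne0$.

1) The signals $x(t)$ and $u_k$ are bounded, uniformly over all sequences of link states.

2) If $\nu=1$, then $x(t)\to x_\infty\one$ almost surely, and $\E(x_\infty-\bar x)^2\ge(1-p)\eps\|\Pi x_0\|^2/N^2>0$.

3) If $\nu<1$, then $x(t)\to\bar x\one$ almost surely. For $\nu\ne1/2$,
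\begin{equation}\label{eq:rate}
\E\|x_k-\bar x\one\|^2\asymp k^{-2\min(\nu,1-\nu)} .
\end{equation}
For $\nu=1/2$ there is $\vartheta\in[1,(1-\eps)^{-1}]$, which may depend on $x_0$, such that
\begin{equation}\label{eq:half}
\E\|x_k-\bar x\one\|^2\sim\vartheta\,\frac{2(1-p)}{\pi^2pN}\,D(L^\#x_0)\,\frac{\log k}k .
\end{equation}

Part 2) is the known behaviour of the integer-order protocol \cite{fagnani,frasca} and is included for comparison.

\emph{Proof:} Write $b=b^\nu$, take $q_l$ from Lemma 1, and put $\rho_k=\sum_{l>k}q_l$, $\tau=\eps/q_1$ and $P_k=I-\tau L_k$. By (\ref{eq:gain}), $\tau\dmax<1$ and $\eps<1$. In particular, $P_k$ is stochastic with positive diagonal.

\emph{Step 1: boundedness.} Dividing the generating series of $x_k-x_0$ by $\hat b$ turns (\ref{eq:cl}) into
\begin{equation}\label{eq:convex}
x_k=q_1P_{k-1}x_{k-1}+\sum_{l=2}^kq_lx_{k-l}+\rho_kx_0,\qquad k\ge1 .
\end{equation}
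This is a convex combination, so all entries of $x_k$ stay between the extreme entries of $x_0$. Let $\tilde q_l,\tilde\rho_k$ be the corresponding coefficients for the order $\alpha$. Inverting (\ref{eq:plant}) gives
\[
\eta u_{k-1}=x_k-\sum_{l=1}^k\tilde q_lx_{k-l}-\tilde\rho_kx_0 .
\]
Thus $\eta|u_{i,k}|\le\osc x_0$, and $u_k\to0$ whenever $x_k$ converges. Since $(s+1)^\alpha-s^\alpha$ decreases in $s\geq0$, (\ref{eq:int}) yields
\[
|x_i(t)-x_{i,k}|\le\eta\sum_{l=0}^k|f_\alpha(l)|\,|u_{i,k-l}|,\qquad t_k\le t\le t_{k+1}.
\]
As $\sum_{l\ge0}|f_\alpha(l)|=2$, part 1) follows. Moreover, convergence of $x_k$ implies convergence of $x(t)$ to the same limit.

\emph{Step 2: moments of the disagreement.} We use a random time change of the kind familiar from \cite{mw}. Let $\ell_1,\ell_2,\dots$ be independent with law $(q_l)$, and independent of the links. Starting from $k$, step backwards in time by these lengths. Whenever a step of length one ends at a time $j\ge0$, record $j$. Call the recorded times $j_1>\dots>j_{n_k}$. Their number
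\[
n_k=\#\{a:\ell_a=1,\ \ell_1+\dots+\ell_a\le k\}
\]
is nondecreasing in $k$. Conditioning on $\ell_1$ and using (\ref{eq:convex}), we obtain by induction
\begin{equation}\label{eq:rep}
x_k=\E_\ell\big[P_{j_1}\cdots P_{j_{n_k}}\big]x_0,
\end{equation}
where $\E_\ell$ averages over the step lengths only.

A stochastic matrix does not increase the seminorm $\osc$, and the positive matrix $(I-\tau L)^N$ contracts it strictly. Each block of $N$ factors in (\ref{eq:rep}) equals this matrix with probability at least $p^{N|\mathcal E|}$, independently of the other blocks. Hence, for each $r\ge2$, there is $\beta\in(0,1)$ such that $\|\osc(P_{j_1}\cdots P_{j_n}x_0)\|_r\le C\beta^n$ for any fixed distinct times. Minkowski's inequality gives $\|\osc x_k\|_r\le C\phi_k$, where $\phi_k=\E_\ell\beta^{n_k}$.

The sequence $\phi_k$ is nonincreasing. It solves the scalar version of (\ref{eq:convex}) with $P_k$ replaced by $\beta$, and therefore
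\[
\phi_k=1-q_1(1-\beta)\sum_{j<k}b_{k-1-j}\phi_j\le1-q_1(1-\beta)k^\nu\phi_k .
\]
Consequently
\begin{equation}\label{eq:mom}
\|\osc x_k\|_r\le C_r(1+k)^{-\nu}.
\end{equation}
For $\nu=1$ we have $n_k=k$, and the decay is geometric.

\emph{Step 3: the average.} Put $a_k=\one^\tp x_k/N-\bar x$ and $D_k=\E D(x_k)$. Since $\one^\tp L=0$,
\[
a_k=-\frac\eps N\sum_{j<k}b_{k-1-j}\one^\tp\xi_j .
\]
The variables $\one^\tp\xi_j$ are martingale differences, bounded in modulus by $|\mathcal E|\osc x_j$. By Lemma 4,
\begin{equation}\label{eq:mse}
\E\|x_k-\bar x\one\|^2=\E\|\Pi x_k\|^2+\frac{p(1-p)\eps^2}N\sum_{j<k}b_{k-1-j}^2D_j .
\end{equation}

If $\nu=1$, then $a_k$ is a bounded martingale and $\osc x_k\to0$ almost surely. Also $\E\|\Pi x_{k+1}\|^2\ge\E\|\Pi x_k\|^2-\eps pD_k$, so $\eps p\sum_kD_k\ge\|\Pi x_0\|^2$. With (\ref{eq:mse}), this proves 2).

Let $\nu<1$ from now on. Burkholder's inequality \cite[Theorem 2.10]{hh}, followed by Minkowski's, gives $\|\sum_jY_j\|_r^2\le C_r\sum_j\|Y_j\|_r^2$ for martingale differences and $r\ge2$. By (\ref{eq:mom}),
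\begin{equation}\label{eq:conv}
\|a_k\|_r^2\le C_r\sum_{j<k}(k-j)^{2\nu-2}(1+j)^{-2\nu}\asymp
\begin{cases}k^{-2\min(\nu,1-\nu)},&\nu\ne1/2,\\ k^{-1}\log k,&\nu=1/2.\end{cases}
\end{equation}
Taking $r$ large and applying the Borel--Cantelli lemma proves almost sure convergence to $\bar x\one$. The case $r=2$ gives the upper bound in (\ref{eq:rate}). For the remaining claims we need the exact asymptotics of $D_k$.

\emph{Step 4: the mean dynamics.} Here $\hat g_i=\hat g=\eps z\hat b$. The matrix $I-\tau pL$ is primitive and stochastic, so $|1-\tau p\lambda_i|<1$ for $i\ge2$. For $|z|\le1$ and $z\ne1$ it follows that
\[
\frac{1+p\lambda_i\hat g(z)}{\hat b(z)}=1-q_1(1-\tau p\lambda_i)z-\sum_{l\ge2}q_lz^l\ne0 .
\]
In the sector of Lemma 1, $|\hat g(z)|\to\infty$ as $z\to1$. By compactness, $\hat S-J=\hat S\Pi$ is analytic in a domain as in Lemma 2, and
\[
\hat S(z)\Pi=\frac{(1-z)^\nu}{p\eps\Gamma(1+\nu)}\big(L^\#+o(1)\big).
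\]
By (\ref{eq:res}), $p\Pi\hat M=L^\#(I-\hat S\Pi)$. Lemma 2 now gives
\begin{equation}\label{eq:FM}
k^\nu F_k\to\frac{\sin\pi\nu}{\pi\nu p\eps}L^\#,\qquad \|\Pi M_k\|=O(k^{-1-\nu}).
\end{equation}

\emph{Step 5: feedback of the fluctuations.} Let $v_k$ be the vector with entries $\E(d_m^\tp x_k)^2$. By Lemma 4,
\begin{equation}\label{eq:ren}
v_k=\psi_k+\sum_{l=1}^kK_lv_{k-l},
\end{equation}
where $(\psi_k)_m=(d_m^\tp F_kx_0)^2$ and $(K_l)_{mm'}=p(1-p)(d_m^\tp M_l\e_{i(m')})^2$. We claim that every column sum of the nonnegative matrix $K=\sum_lK_l$ is at most $\eps$.

Fix $i$ and put $\zeta_k=M_{k+1}\e_i/\eps$. Then $\hat\zeta=(I/\hat b+p\eps zL)^{-1}\e_i$, that is,
\[
\zeta_0=\e_i,\qquad \zeta_k=q_1(I-\tau pL)\zeta_{k-1}+\sum_{l=2}^kq_l\zeta_{k-l}.
\]
As in \cite[Lemma 3]{frasca}, the Cauchy--Schwarz inequality gives $\|L\zeta\|^2\le\dmax D(\zeta)$. Hence $\|(I-\tau pL)\zeta\|^2\le\|\zeta\|^2-\tau p(1-p)D(\zeta)$, and convexity yields
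\[
\|\zeta_k\|^2\le\sum_{l=1}^kq_l\|\zeta_{k-l}\|^2-\eps p(1-p)D(\zeta_{k-1}).
\]
Summing over $1\le k\le n$ and letting $n\to\infty$, we get $\eps p(1-p)\sum_kD(\zeta_k)\le1$. A column $m'$ with $i(m')=i$ has sum $\eps^2p(1-p)\sum_kD(\zeta_k)$, so the claim holds.

\emph{Step 6: the rates.} By (\ref{eq:FM}), $k^{2\nu}\psi_k$ has a limit $\psi\ge0$. Put $v=(I-K)^{-1}\psi$, and let $\delta$ be the entrywise upper limit of $|k^{2\nu}v_k-v|$. It is finite by (\ref{eq:mom}). Multiply (\ref{eq:ren}) by $k^{2\nu}$. Since $K_l=O(l^{-2-2\nu})$, the terms with $l>k/2$ contribute $O(1/k)$. The other terms are dominated by a summable sequence in $l$. Thus $\delta\le K\delta$ entrywise, and Step 5 forces $\delta=0$. Summing the entries of $v=\sum_nK^n\psi$ gives
\[
k^{2\nu}D_k\to\vartheta\Big(\frac{\sin\pi\nu}{\pi\nu p\eps}\Big)^2D(L^\#x_0)>0,\qquad 1\le\vartheta\le\frac1{1-\eps}.
\]
In (\ref{eq:mse}), the first term therefore has order $k^{-2\nu}$, and the summand $j=0$ has order $k^{2\nu-2}$. This completes (\ref{eq:rate}). For $\nu=1/2$ we have $b_l^2\sim1/(4l)$ and $\sum_{0<j<k}1/(j(k-j))\sim2k^{-1}\log k$. Substitution in (\ref{eq:mse}) gives (\ref{eq:half}). \hfill$\square$

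\subsection{Necessity and Optimality Analysis}
We now leave the family (\ref{eq:ctrl}). The next theorem shows that every successful time-invariant design has a loop of non-integer type.

\emph{Theorem 2:} Under Assumptions 1 and 2, let a time-invariant linear local controller satisfy $\MSE_k\to0$. Then each $\hat g_i$ is the Taylor series of a function meromorphic in the unit disc, and
\[
|\hat g_i(r)|\to\infty,\qquad(1-r)\hat g_i(r)\to0\qquad\text{as }r\uparrow1 .
\]
In particular, no $\hat g_i$ is rational. If moreover $\mathcal C_T=T^{o(1)}$, then $|\hat g_i(r)|=(1-r)^{-1/2+o(1)}$ for every $i$.

\emph{Proof:} In Lemma 4, keep only the mean and the fluctuations at step $0$. Every agent receives a link and $\|d_m\|^2=2$, so
\[
\MSE_k\ge\|F_k\|_\Fr^2+2p(1-p)\|M_k\|_\Fr^2 .
\]
Hence $\hat F$ and $\hat M$ are analytic in the disc. Their norms at $r$ are at most $C\Omega(r)$, where $\Omega(r)=\sum_k\MSE_k^{1/2}r^k=o((1-r)^{-1})$. In particular, $\hat S(r)=J+(1-r)\hat F(r)\to J$. The diagonal entries of $\hat M=\hat S\hat G$ and of (\ref{eq:res}) give
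\[
\hat g_i=\hat M_{ii}/\hat S_{ii},\qquad p(1-z)\,\hat g_i\,(L\hat F)_{ii}=1-\hat S_{ii}.
\]
Since $\hat S_{ii}(0)=1$, the first identity proves meromorphy. Since $\hat S_{ii}(r)\to1/N$, the two identities give, for $r$ near $1$,
\[
\frac1{C(1-r)\Omega(r)}\le|\hat g_i(r)|\le C\Omega(r).
\]
Both limits follow. They exclude a rational function, whose pole at $1$ would have integer order. Finally, (\ref{eq:costti}) gives $\sum_{k<T}\MSE_k\le2\mathcal C_{2T}$. If this is $T^{o(1)}$, then
\[
\Omega(r)^2\le(1-r)^{-1}\sum_k\MSE_kr^k\le(1-r)^{-1-o(1)},
\]
and the last assertion follows. \hfill$\square$

Our main result determines the optimal accumulated error. Define
\begin{equation}\label{eq:Xi}
\Xi=\frac{2(1-p)}{\pi^2pN}\sum_{i=2}^N\frac1{\lambda_i}.
\end{equation}

\emph{Theorem 3:} Under Assumptions 1 and 2 there are constants $C$ and $T_0$, depending only on the graph and $p$, with the following properties.

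1) Every linear local controller that is time-invariant or common satisfies
\begin{equation}\label{eq:lower}
\mathcal C_T\ge\Xi\log^2T-C\log T\log\log T,\qquad T\ge T_0 .
\end{equation}

2) The controller (\ref{eq:ctrl}) with $\nu=1/2$ and $0<\eps\dmax<\sqrt2-1$ satisfies
\[
\Xi\le\lim_{T\to\infty}\frac{\mathcal C_T}{\log^2T}\le\frac\Xi{1-\eps}.
\]
Hence the infimum of $\mathcal C_T$ over either class in 1) is asymptotic to $\Xi\log^2T$.

3) Over all linear local controllers,
\[
C^{-1}\log T\le\inf\mathcal C_T\le C\log T\log\log T,\qquad T\ge T_0 .
\]

\emph{Proof:} Steps 1 to 3 give the lower bounds, and Steps 4 and 5 the upper bounds.

\emph{Step 1: one matrix product for each link.} Sum the mean square of (\ref{eq:err}) over the $NT$ basis vectors $w$. Lemma 4 gives
\[
T\mathcal C_T\ge\|F\|_\Fr^2+p(1-p)\sum_m\sum_{k<T}
\|\mathrm{col}_k(M\e_{i(m)})\|^2\,\|\mathrm{row}_k(d_m^\tp F)\|^2 .
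\]
The matrix $X_m=M\e_{i(m)}d_m^\tp F$ is the sum of the $T$ products of these columns and rows. The triangle inequality for $\|\cdot\|_*$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nuc}
T\mathcal C_T\ge\|F\|_\Fr^2+\frac{p(1-p)}T\sum_m\|X_m\|_*^2 .
\end{equation}

\emph{Step 2: elimination of the controller.} Fix $m$. Put $c=(L^\#)^\tp d_m$, so that $c\ne0$, $c^\tp\one=0$ and $d_m^\tp=c^\tp L$. The matrix $Q=\e_{i(m)}c^\tp-\diag(c)$ has zero column sums, so $Q=LL^\#Q$. Therefore
\[
\e_{i(m)}d_m^\tp=\diag(c)L+LL^\#QL .
\]
Locality of the controller means that $G$ commutes with $\diag(c)$. By (\ref{eq:res}), $pGLF=(I-S)H=\Pi H-F$. It follows that
\[
pX_m=S\diag(c)(\Pi H-F)+(I-S)L^\#QLF .
\]
Put $R=S-J=FH^{-1}$ and $B=\diag(c)+L^\#QL$. Since $H$ commutes with the matrices indexed by agents,
\begin{equation}\label{eq:key}
p\one^\tp X_m=c^\tp(H-F)+\one^\tp F\diag(c)\Pi-\one^\tp RBF .
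\end{equation}
Consider the $T\times T$ matrix $Z=p\one^\tp X_mc/(\sqrt N\|c\|)$. It satisfies $\|Z\|_*\le p\|X_m\|_*$, and (\ref{eq:key}) gives
\[
Z=\frac{\|c\|}{\sqrt N}H+Z_1+Z_2,\qquad\|Z_1\|_\Fr\le C\|F\|_\Fr,\qquad
Z_2=-\frac{\one^\tp RBFc}{\sqrt N\|c\|}.
\]

\emph{Step 3: testing on low frequencies.} Take $U_n,V_n$ from Lemma 3. We have $|\tr(U_n^\tp Z_1V_n)|\le C\sqrt n\|F\|_\Fr$. Also $|\tr(U_n^\tp Z_2V_n)|\le C\chi\|F\|_\Fr^2$, with $\chi$ as follows.
\begin{itemize}
\item For any controller we may take $\chi=1$, because $\|R\|_\Fr\le2\|F\|_\Fr$.
\item For a common controller, $\one^\tp GL=0$. Hence $\one^\tp R=0$, and we may take $\chi=0$.
\item For a time-invariant controller, the $T\times T$ blocks of $F$ are lower triangular Toeplitz matrices. They commute with $H^{-1}$, so $RBF=FBFH^{-1}$. By Lemma 3 we may take $\chi=\sqrt{n/T}$.
\end{itemize}
Since $\|Z\|_*\ge\tr(U_n^\tp ZV_n)$, we obtain
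\begin{equation}\label{eq:test}
p\|X_m\|_*\ge\frac{\|d_m^\tp L^\#\|}{\pi\sqrt N}\,T\log n-C\sqrt n\|F\|_\Fr-C\chi\|F\|_\Fr^2 .
\end{equation}

To prove 1), we may assume $\mathcal C_T\le\log^3T$, since otherwise (\ref{eq:lower}) holds for large $T$. Then $\|F\|_\Fr^2\le T\log^3T$ by (\ref{eq:nuc}). With $n=\lfloor T/\log^6T\rfloor$, both error terms in (\ref{eq:test}) are $O(T)$. Thus
\[
p\|X_m\|_*\ge\frac{\|d_m^\tp L^\#\|}{\pi\sqrt N}\,T(\log T-C\log\log T).
\]
Inserting this in (\ref{eq:nuc}) and using (\ref{eq:trace}) proves (\ref{eq:lower}).

For an arbitrary controller take $n=T$. Then (\ref{eq:nuc}) and (\ref{eq:test}) give $\log T\le C(\sqrt{\mathcal C_T}+\mathcal C_T)$. As $\MSE(s,s)=N-1$, we have $\mathcal C_T\ge1$, and the lower bound in 3) follows.

\emph{Step 4: the half-order controller.} Sum (\ref{eq:half}) over $x_0=\e_1,\dots,\e_N$ and use (\ref{eq:trace}). This gives $\MSE_k\sim2\bar\vartheta\,\Xi\,k^{-1}\log k$ with $1\le\bar\vartheta\le(1-\eps)^{-1}$. By (\ref{eq:costti}), $\mathcal C_T\sim\bar\vartheta\,\Xi\log^2T$. Since $\eps$ can be arbitrarily small, 2) follows.

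\emph{Step 5: a controller that is neither time-invariant nor common.} We prescribe the displacement $-\sum_jg_i(k,j)y_{i,j}$ of each agent, which is allowed by (\ref{eq:loop}). Divide time into cycles of $N$ phases, each phase having $n+1$ instants. At the first instant of each phase of cycle $j$, the agents take a base displacement $o_j\in\mathbb R^N$. During phase $l$, agent $l$ stays still, and every other agent $i$ makes $n$ successive moves $-y_{i,k}/(2\dmax)$.

If no offset arrives, phase $l$ multiplies the state by a random stochastic matrix $W_{j,l}$. During the phase, $\max_i|x_i-x_l|$ never increases. It contracts by a fixed factor whenever all links work for $N$ consecutive steps. Hence $\E\|W_{j,l}-\one\e_l^\tp\|^2\le C\beta^n$ for some $\beta\in(0,1)$. The matrices $W_j=N^{-1}\sum_lW_{j,l}$ are independent and identically distributed, and $\E\|W_j-J\|^2\le C\beta^n$.

Let $\sigma$ be a stationary distribution of $\E W_j$. The identity $\sigma^\tp=\sigma^\tp\E W_j$ shows that $\sigma=\one/N+O(\beta^{n/2})$. Therefore $\Lambda_j=N\diag(\sigma)(I-W_j)$ satisfies
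\begin{equation}\label{eq:Lambda}
\Lambda_j\one=0,\qquad\one^\tp\E\Lambda_j=0,\qquad\E\|\Lambda_j-\Pi\|^2\le C\beta^n .
\end{equation}
Let $Y_{i,j}$ be $-\sigma_i$ times the sum of the moves of agent $i$ within the phases of cycle $j$. With $b=b^{1/2}$ and $q_1=\sqrt2-1$, set
\[
o_j=-\frac{q_1}2\sum_{a<j}b_{j-1-a}Y_a .
\]
Each displacement is a strictly causal linear function of the agent's own measurements, so this defines a linear local controller.

Let a single unit offset $w$ arrive at any instant, and renumber the cycles so that it arrives in cycle $0$. All earlier signals vanish. Put $x'_j=w+o_j$. Then $Y_j=\Lambda_jx'_j$ for $j\ge1$. This also holds for $j=0$ if we delete from each $W_{0,l}$ the factors that precede the arrival, which leaves $W_0$ stochastic. Thus $x'_j$ obeys (\ref{eq:cl}) and (\ref{eq:convex}) with $\nu=1/2$, $\eps=q_1/2$, $L_j=\Lambda_j$ and $P_j=I-\Lambda_j/2$.

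For large $n$ we have $N\sigma_i\le2$, so every $P_j$ is stochastic. For large $n$ and $j\ge1$, (\ref{eq:Lambda}) also gives $\|\osc(P_jx)\|_2\le\frac34\osc x$ for each fixed $x$. The exceptional matrix $P_0$ occurs at most once in (\ref{eq:rep}). Step 2 of the proof of Theorem 1 therefore gives $\E(\osc x'_j)^2\le C/(j+1)$, uniformly in $n$.

The variable $\one^\tp Y_0$ is bounded. By (\ref{eq:Lambda}), the variables $\one^\tp Y_j=\one^\tp(\Lambda_j-\Pi)\Pi x'_j$ with $j\ge1$ are martingale differences with second moments at most $C\beta^n/(j+1)$. The convolution estimate in (\ref{eq:conv}) yields
\[
\E\|x'_j-Jw\|^2\le C\,\frac{1+\beta^n\log(j+2)}{j+1}.
\]
After the arrival, all states in cycle $j$ lie between the extreme entries of $x'_j$. Summing over at most $T$ cycles of length $N(n+1)$ gives
\[
\mathcal C_T\le Cn\big(\log T+\beta^n\log^2T\big).
\]
The choice $n=\lceil\log\log T/\log(1/\beta)\rceil$ proves the upper bound in 3). \hfill$\square$

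\emph{Remark 4:} The optimal order does not depend on $\alpha$, on $p$ or on the graph. To apply (\ref{eq:ctrl}), the only network information needed is a bound on $\dmax$. Agents with $\alpha>1/2$ should lower their order, agents with $\alpha<1/2$ should raise it, and for $\alpha=1/2$ the memoryless protocol already has the right order.

\emph{Remark 5:} The lower bounds concern the controllers of Definition 2. They do not cover nonlinear controllers, controllers that detect individual failures, or the message-passing algorithms of \cite{hadjicostis,bof}.

\section{Illustrative Example}\label{sec:ex}
We evaluate the formulas on the five-agent example of \cite{lwl}; no simulation is involved. Its data are $\alpha=0.9$, $h=0.85$, $\gamma=0.15$, $x_0=[4.5,5,6,1.5,-1]^\tp$ and
\[
L=\begin{bmatrix}2&0&0&-1&-1\\-1&2&-1&0&0\\-1&-1&2&0&0\\0&-1&-1&2&0\\0&0&0&-1&1\end{bmatrix}.
\]
Thus $\bar x=3.2$, $\|\Pi x_0\|^2=33.3$, $\dmax=2$ and $\eps\approx0.1347$. Condition (\ref{eq:gain}) holds for $\nu=1$, $0.9$ and $1/2$. Theorem 1 and (\ref{eq:costti}) give the following comparison for every $p\in(0,1)$.
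\begin{center}
\begin{tabular}{lcccc}
\hline
Controller&$\nu$&Limit&Order of $\MSE_k$&Order of $\mathcal C_T$\\
\hline
Complete cancellation \cite{lwl}&$1$&random&$1$&$T$\\
Memoryless&$0.9$&$3.2$&$k^{-0.2}$&$T^{0.8}$\\
Half order&$1/2$&$3.2$&$k^{-1}\log k$&$\log^2T$\\
\hline
\end{tabular}
\end{center}
For $p=1/2$, the limit in the first row has a root mean square error above $0.29$. Any positive failure rate thus reverses the long-run ranking of the first two controllers that was observed in \cite{lwl} for perfect links.

The nonzero eigenvalues of $L$ are $2$, $3$ and $2\pm\mathrm i$, so $\Xi=49(1-p)/(75\pi^2p)$. Since $(1-\eps)^{-1}<1.16$, the half-order controller with the original $\gamma$ and $h$ is asymptotically within $16\%$ of the best time-invariant or common linear local controller.

\section{Conclusion}\label{sec:con}
Under independent link failures on a strongly connected balanced digraph, fractional memory lets linear agents recover the exact average from summed relative measurements. A non-rational loop is necessary for time-invariant controllers. Among time-invariant or common controllers, order $1/2$ with small gain approaches the optimal accumulated error $\Xi\log^2T$. For controllers with neither property, a factor $\log\log T$ remains between our upper and lower bounds.

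\end{document}
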